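# Optimal Pointwise Redundancy in the Gray-Wyner System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, the smallest expected and pointwise redundancy of prefix-free variable-length codes for the Gray-Wyner system. The source is any memoryless pair on finite alphabets with no Gács-Körner common part. Each decoder is either lossless or has a finite-valued distortion measure, and the common and private lengths have weights $1,a,b$ with $0<a,b<1$. At blocklength $n$, the optimal redundancy is $\kappa\log n+O(1)$ for a single-letter coefficient $\kappa$. With one exception, an active common link contributes $1/2$ to $\kappa$, and each active lossy private link contributes half its weight. The exception arises when both decoders are lossless, the common link is needed, and the tilted information is a sum of functions of the two sources. Then $\kappa=1-(a+b)/2$. No uniqueness or smoothness of the optimal test channels is assumed.

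## I. Introduction

The redundancy of a source code is the amount by which its length exceeds the first-order limit. For variable-length lossy coding over one link, logarithmic bounds on the expected redundancy were given in [1], and on the pointwise redundancy in [2]. The exact coefficient of $\log n$ in the expected redundancy was recently found by Fan [3]. Also see [4] for channel simulation, and [5] for the third-order term of fixed-length codes.

In the Gray-Wyner system [6], one encoder describes a pair of sources to two decoders over a common link and two private links. For fixed-length codes, second-order regions were obtained under regularity conditions by Watanabe [7] in the lossless case, and by Zhou, Tan and Motani [8] in the lossy case. See [9] for Gaussian sources. For variable-length codes, the Poisson functional representation gives an expected redundancy of at most $\log n+O(1)$ on each link [10]. We are not aware of a general logarithmic converse for variable-length codes on this network.

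Li [11] introduced the pointwise source-distortion-wise redundancy (PSDR) of a single link, and proved a one-shot coding theorem for the lossy Gray-Wyner system. That paper left open how pointwise redundancy should be defined and bounded when there are three descriptions, and how it relates to [7].

In this paper, we answer this question for prefix-free codes and finite memoryless sources without a common part, when each decoder is lossless or has a finite-valued distortion measure. We weight the three lengths by $1,a,b$, where $0<a,b<1$, add the distortions, and subtract the tilted information of [7], [8]. We find the coefficient $\kappa$ for which this quantity can be kept below $\kappa\log n+O(1)$, and cannot be brought below $\kappa\log n-O(1)$. Both statements hold with exponential tails.

When both decoders are lossy and all three links are needed, $\kappa=(1+a+b)/2$. The scheme of [11] is then optimal, once its indices are encoded suitably. For some lossless problems, including the binary erasure source with $a,b$ close to $1$, a different scheme is better and attains the optimum $\kappa=1-(a+b)/2$.

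Most of the work is in the converse. Given the common message, the source is no longer memoryless, so single-link converses do not apply to the private links. We show that a small redundancy forces this conditional source to be nearly independent on a suitable set of coordinates. The costs of the three links can then be added with only a constant loss.

The proof uses several known ideas: the functional dual of the rate region [12], conditioning the source on an event [13], revealing random coordinates to remove correlations [14], [15], and comparing a noisy observation with an erasure [16], [17].

### Notations

Logarithms are to the base $2$, and $[t]_+=\max\{t,0\}$. Information densities are written $\iota(z;u)$ and $\iota(x;\hat x|u)$. We write $D(\pi\|\nu)=\sum\pi\log(\pi/\nu)$ even if $\nu$ is not normalized. Distortions, information densities and $\jmath$ extend to sequences by summation, and single-letter distributions and kernels extend by multiplication. For a set $A$ of positions, $Z_A=(Z_i)_{i\in A}$. Positive constants $c,C$ depend only on $(P,d_1,d_2,a,b)$, and may change from line to line.

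## II. Main Result

Let $Z=(X,Y)\sim P$, where $\mathcal X,\mathcal Y$ are finite, and let $\mathcal Z$ be the support of $P$. We assume throughout that $P$ is *indecomposable*, meaning that the bipartite graph on $\mathcal X\sqcup\mathcal Y$ with edge set $\mathcal Z$ is connected. This holds, for example, if $P$ has full support.

Decoder 1 is of one of two kinds, and so is decoder 2.

- It is *lossy* if it has a finite reconstruction alphabet $\hat{\mathcal X}$ and a distortion measure $d_1:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$.
- It is *lossless* if $\hat{\mathcal X}=\mathcal X$, $d_1(x,x)=0$, and $d_1(x,\hat x)=\infty$ for $x\ne\hat x$.

A *code* maps an i.i.d. sequence $Z^n$, possibly at random, to strings $M_0,M_1,M_2\in\{0,1\}^*$. The string $M_0$ lies in a prefix-free set. Each of $M_1,M_2$ lies in a prefix-free set that may depend on $M_0$. Decoder 1 computes $\hat X^n$ from $(M_0,M_1)$, and decoder 2 computes $\hat Y^n$ from $(M_0,M_2)$.

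Fix weights $a,b\in(0,1)$. A private link of weight at least $1$ would be useless, since its message could be appended to $M_0$. We absorb the Lagrange multipliers of the distortions into $d_1,d_2$. The first-order limit is

$$R:=\min\ I(Z;U)+a\big(I(X;\hat X|U)+\mathbb E d_1(X,\hat X)\big)+b\big(I(Y;\hat Y|U)+\mathbb E d_2(Y,\hat Y)\big),\tag{1}$$

where the minimum is over laws $P\,P_{U|Z}P_{\hat X|X,U}P_{\hat Y|Y,U}$ with $U$ finite. We call a minimizer a *solution*. By Lemma 3 below, there is a unique function $\jmath:\mathcal Z\to\mathbb R$, the *tilted information*, such that under every solution, almost surely,

$$\jmath(Z)=\iota(Z;U)+a\big(\iota(X;\hat X|U)+d_1(X,\hat X)\big)+b\big(\iota(Y;\hat Y|U)+d_2(Y,\hat Y)\big).\tag{2}$$

We define the *pointwise redundancy* of a code as

$$\rho:=|M_0|+a\big(|M_1|+d_1(X^n,\hat X^n)\big)+b\big(|M_2|+d_2(Y^n,\hat Y^n)\big)-\jmath(Z^n).\tag{3}$$

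This is the analogue of the PSDR in [11].

Each solution has a *pattern* $\chi\in\{0,1\}^3$. We set $\chi_0=1$ if $I(Z;U)>0$. We set $\chi_1=1$ if decoder 1 is lossy and $I(X;\hat X|U)>0$, and define $\chi_2$ in the same way. Let

$$\kappa_0:=\min_{\text{solutions}}\frac{\chi_0+a\chi_1+b\chi_2}{2}.\tag{4}$$

Call $\jmath$ *additive* if $\jmath(x,y)=\jmath_1(x)+\jmath_2(y)$ on $\mathcal Z$ for some $\jmath_1,\jmath_2$. Call the problem *exceptional* if both decoders are lossless, $\kappa_0>0$, and $\jmath$ is additive. Define

$$\kappa:=\begin{cases}1-(a+b)/2&\text{if the problem is exceptional},\\ \kappa_0&\text{otherwise}.\end{cases}\tag{5}$$

**Theorem 1.** *Let $P$ be an indecomposable source on finite alphabets, let each decoder be lossy or lossless as defined above, and let $0<a,b<1$. There is a constant $C$ such that the following hold for every $n\ge1$.*

1. *Every code satisfies*
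$$\mathbb P(\rho\le\kappa\log n-\gamma)\le C\,2^{-\gamma/2}\quad\text{for all }\gamma\ge0.\tag{6}$$
2. *Some code satisfies*
$$\mathbb P(\rho\ge\kappa\log n+\gamma)\le C\,2^{-\gamma/12}\quad\text{for all }\gamma\ge0.\tag{7}$$

*In particular, $\inf\mathbb E\rho=\kappa\log n+O(1)$, where the infimum is over all codes.*

For two lossless decoders there are three cases. If a constant $U$ is optimal, then $\kappa=0$. This includes all $a+b\le1$, since then $aI(X;U)+bI(Y;U)\le I(Z;U)$. Otherwise $a+b>1$, and $\kappa$ equals $1-(a+b)/2<1/2$ if $\jmath$ is additive, and $1/2$ if it is not.

We prove (7) in Section V, and (6) in Sections VI and VII.

## III. Expected Length

The result can also be stated with distortion constraints.

**Corollary 2.** *Under the assumptions of Theorem 1, fix a solution attaining the minimum in (4), and let $D_1,D_2$ be its expected distortions. Among codes with expected distortions at most $nD_1$ and $nD_2$, the infimum of $\mathbb E[|M_0|+a|M_1|+b|M_2|]$ is*

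$$n\big(I(Z;U)+aI(X;\hat X|U)+bI(Y;\hat Y|U)\big)+\kappa\log n+O(1).$$

*Proof.* Since $\mathbb E\jmath(Z)=R$, such a code has expected weighted length at least $n(R-aD_1-bD_2)+\mathbb E\rho$. Integrating (6) gives the lower bound. The codes in Section V give the upper bound. ∎

## IV. Tilted Information and Single-Letter Bounds

Let $w_i=2^{-d_i}$. Let $\mathcal C_1$ be the convex hull of the functions $w_1(\cdot,\hat x)$ on $\mathcal X$, and define $\mathcal C_2$ on $\mathcal Y$ similarly. For a distribution $\pi$ on $\mathcal Z$, let $f_\pi\in\mathcal C_1$ maximize $\mathbb E_\pi\log f(X)$, and let $g_\pi\in\mathcal C_2$ maximize $\mathbb E_\pi\log g(Y)$. For a lossless decoder, $f_\pi=\pi_X$.

If $\pi>0$, these maximizers are unique, positive and continuous in $\pi$. The first-order condition gives

$$\sum_x\pi_X(x)\frac{w_1(x,\hat x)}{f_\pi(x)}\le1\quad\text{for all }\hat x,\tag{8}$$

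and similarly for $g_\pi$.

**Lemma 3.** *There is a function $\jmath$ with $\mathbb E\jmath(Z)=R$ such that $\Gamma:=P2^{\jmath}$ satisfies*

$$\Lambda(f,g):=\sum_{(x,y)\in\mathcal Z}\Gamma(x,y)f(x)^ag(y)^b\le1\quad\text{on }\mathcal C_1\times\mathcal C_2.$$

*Let $\delta(\pi):=\min_{f,g}D(\pi\|\Gamma f^ag^b)\ge0$ and $\mathcal E:=\{\pi:\delta(\pi)=0\}$. Then:*

1. *There is $p>0$ such that $\Lambda(f,g)\ge2^{-p}$ implies $f,g\ge p$, and $\delta(\pi)\le p$ implies $\pi\ge p$.*
2. *Every $\pi\in\mathcal E$ equals $\Gamma f_\pi^ag_\pi^b$. If $\pi,\pi'\in\mathcal E$ and one of $f_\pi/f_{\pi'}$, $g_\pi/g_{\pi'}$ is constant, then $\pi=\pi'$.*
3. *Solutions exist. A law in (1) is a solution if and only if, for every $u$ of positive probability, $\pi_u:=P_{Z|U=u}$ lies in $\mathcal E$,*
$$P(\hat x|x,u)=P(\hat x|u)\,w_1(x,\hat x)/f_{\pi_u}(x),\tag{9}$$
*and the analogous identity holds for $\hat y$. In particular, (2) holds.*

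*Proof.* Consider any channel from $X\sim\pi_X$ with output law $q$, and let $f=\sum_{\hat x}q(\hat x)w_1(\cdot,\hat x)$. Then

$$I(X;\hat X)+\mathbb Ed_1=-\mathbb E\log f(X)+\mathbb E\,D(P_{\hat X|X}\,\|\,qw_1/f).$$

Conversely, if $f_\pi=\sum q'(\hat x)w_1(\cdot,\hat x)$, the channel $q'w_1/f_\pi$ has cost at most $-\mathbb E\log f_\pi(X)$. This is therefore the minimum cost, and the minimizers are the channels of the form (9).

Let $\Psi(\pi)=-H(\pi)-\mathbb E_\pi[a\log f_\pi+b\log g_\pi]$, which is continuous. Then $R-H(P)$ is the lower convex envelope of $\Psi$ at $P$, and it is attained by a finite mixture. Since $P>0$ on $\mathcal Z$, the envelope has a supporting affine function at $P$. Write it as $\pi\mapsto\mathbb E_\pi\log\Gamma$.

Then $\mathbb E\jmath=R$ and $\delta=\Psi-\mathbb E_\pi\log\Gamma\ge0$. Taking $\pi\propto\Gamma f^ag^b$ shows $\Lambda\le1$. For a given $U$, the best channels give the value $R+\mathbb E\delta(\pi_U)$ in (1), which proves the characterization in 3). If $\delta(\pi)=0$, then $\pi=\Gamma f_\pi^ag_\pi^b$ and $\Lambda(f_\pi,g_\pi)=1$. Together with (9), this gives (2).

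Suppose $\Lambda(f,g)=1$. If $f(x)=0$ and $g(y)>0$ for an edge $(x,y)$, then decoder 1 is lossless. Moving $f$ a distance $t$ toward $w_1(\cdot,x)$ raises $\Lambda$ by at least $ct^a-Ct$, which is impossible for small $t$. The same holds with $f,g$ exchanged. Some edge has $f(x)g(y)>0$, so connectedness gives $f,g>0$. Now 1) follows by compactness. Each $\pi_u$ is positive, so (2) determines $\jmath$ on all of $\mathcal Z$.

Finally, if $f_\pi/f_{\pi'}$ is constant, then $g_\pi$ and $g_{\pi'}$ both maximize the strictly concave function $\Lambda(f_\pi,\cdot)$. Hence they are equal, and $\pi=\pi'$. ∎

We give three examples. In each, assume $aH(X)+bH(Y)>H(Z)$, so that $U=Z$ beats a constant $U$ in the lossless problem.

- **Trees.** If the support graph is a tree, every function on $\mathcal Z$ is additive. For lossless decoders, $\kappa=1-(a+b)/2$. The binary erasure source is of this kind.

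- **Doubly symmetric binary source.** For lossless decoders and crossover probability in $(0,1/2)$, we have $\kappa=1/2$. Indeed, $\jmath$ is invariant under flipping both bits, so an additive $\jmath$ would be constant. Then $\sum_uP_U(u)f_{\pi_u}^a(x)g_{\pi_u}^b(y)$ would be constant, with zero mixed difference. Stationarity gives $g_{\pi_u}^{1-b}(y)\propto\sum_xP(x,y)f_{\pi_u}^a(x)$, so each summand has a positive mixed difference unless $f_{\pi_u}$ is uniform. Thus $U$ would be independent of $Z$.

- **Small Hamming distortions.** Let $d_1,d_2$ be $\lambda$ times the Hamming distance. Up to scaling, $\mathcal C_1,\mathcal C_2$ consist of distributions. For large $\lambda$, their interiors contain the marginals of every member of the lossless set $\mathcal E$. The optimal $U$'s are then those of the lossless problem, and (9) gives $\chi=(1,1,1)$. Hence $\kappa=(1+a+b)/2$.

The next lemma says that when the divergence in Lemma 3 is small, $f$ alone predicts the whole pair $Z$. The same holds for $g$ by symmetry.

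**Lemma 4.** *For each $f\in\mathcal C_1$ there is a distribution $\pi^f$ on $\mathcal Z$ such that $D(\pi\|\pi^f)\le C\,D(\pi\|\Gamma f^ag^b)$ for all $\pi$ and all $g\in\mathcal C_2$.*

*Proof.* Write $\pi_{f,g}=\Gamma f^ag^b/\Lambda(f,g)$, and let $g^*$ maximize $\Lambda(f,\cdot)$. Take $\pi^f=\pi_{f,g^*}$ if $\Lambda(f,g^*)\ge2^{-p}$, and take $\pi^f$ uniform otherwise. In both cases $\pi^f\ge c$, so $D(\pi\|\pi^f)\le C\|\pi-\pi^f\|^2\le C$. We may therefore assume that

$$e:=D(\pi\|\Gamma f^ag^b)=D(\pi\|\pi_{f,g})-\log\Lambda(f,g)\le p.$$

Then $f,g,g^*\ge p$. Since $b<1$, the function $\Lambda(f,\cdot)$ is strongly concave, uniformly in such $f$. Hence $\|g-g^*\|^2\le C(1-\Lambda(f,g))\le Ce$, and so $\|\pi_{f,g}-\pi^f\|^2\le Ce$. Pinsker's inequality gives $\|\pi-\pi_{f,g}\|^2\le Ce$. ∎

Let $\Theta$ be the compact set of distributions $\pi$ on $\mathcal Z$ with $\pi\ge p$.

**Lemma 5.** *There is $\epsilon\in(0,1/2]$ such that for all $\pi\in\Theta$ and all distributions $\pi'$ on $\mathcal Z$,*

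$$2\epsilon\,D(\pi'\|\pi)\le D(\pi'\|\pi'_X\pi_{Y|X})+D(\pi'\|\pi'_Y\pi_{X|Y}).$$

*Equivalently, $D(\pi'_X\|\pi_X)+D(\pi'_Y\|\pi_Y)\le2(1-\epsilon)D(\pi'\|\pi)$.*

*Proof.* Let $e$ be the right side of the first inequality. By Pinsker's inequality, the ratio $\pi'/\pi$ changes by at most $C\sqrt e$ between two edges that share a vertex. Its mean under $\pi$ is $1$, so connectedness gives $|\pi'/\pi-1|\le C\sqrt e$. Bound $D(\pi'\|\pi)$ by the $\chi^2$-divergence. The second form follows from the chain rule. ∎

We also use Esseen's inequality [18]. For a finite positive measure $\nu$ on $\mathbb R^d$ with Fourier transform $\hat\nu$, any $t_0>0$, and any cube $I$ of side $2$,

$$\nu(I)\le C_{d,t_0}\int_{\|t\|\le t_0}|\hat\nu(t)|\,dt.\tag{10}$$

Suppose $\xi_i$ are independent and uniformly bounded in $\mathbb R^d$, and the smallest eigenvalue of $\sum_i\mathrm{Cov}(\xi_i)$ is at least $cN$. The characteristic function of their sum has modulus at most $e^{-c'N\|t\|^2}$ for small $t$. Hence

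$$\mathbb P\Big(\sum_i\xi_i\in I\Big)\le CN^{-d/2}.\tag{11}$$

## V. Achievability

We use the following one-shot result, stated in our notation.

**Lemma 6** ([11, Theorem 9]). *Fix a law $P_ZP_{U|Z}P_{\hat X|X,U}P_{\hat Y|Y,U}$, and real functions $\psi_1,\dots,\psi_\ell$ of $(z,\hat x,\hat y,k_0,k_1,k_2)$ that are nondecreasing in each $k_i$. There is a one-shot Gray-Wyner scheme, with a stochastic encoder and positive integer descriptions $K_0,K_1,K_2$, under which each $\psi_l$ has expectation at most*

$$\mathbb E\,\psi_l(Z,\hat X,\hat Y,\ell J_0,J_1,J_2).$$

*Here, given $(Z,U,\hat X,\hat Y)$, the $J_i$ are independent geometric variables with means $2^{\iota_i}+1$, where $\iota_0=\iota(Z;U)$, $\iota_1=\iota(X;\hat X|U)$ and $\iota_2=\iota(Y;\hat Y|U)$.*

For $\mu\in\mathbb R$ and $\sigma\ge1$, we have $\sum_{l\in\mathbb Z}2^{-|l-\mu|/\sigma}\le4\sigma$. Grouping the positive integers into dyadic ranges, Kraft's inequality gives a prefix-free code with lengths at most

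$$L_{\mu,\sigma}(k):=\log k+\log\sigma+|\log k-\mu|/\sigma+4.$$

This function is nondecreasing in $k$. The use of the concentration of $\log k$ to obtain a cost of $\frac12\log n$ is familiar from the single-link setting [3], [4].

### A. The non-exceptional case

Take the $n$-fold product of a solution attaining (4). If a decoder is lossless, replace its reconstruction by $U^n$ when applying Lemma 6, so that its $\iota_i$ is $0$. Then append to its private message the Shannon codeword of its source given the reconstructed $U^n$. That codeword exceeds the corresponding term of (2) by at most one bit.

Encode $K_i$ using $L_{\mu_i,\sigma_i}$, with $\mu_i=\mathbb E\iota_i$ and $\sigma_i=n^{\chi_i/2}$. Let $\bar\rho$ be (3) with the lengths replaced by these upper bounds. Apply Lemma 6 with $\ell=4$ to the two distortions (taken as $0$ for a lossless decoder), the bound on the weighted length, and $2^{(\bar\rho-\kappa\log n)/12}$. Under the reference law in Lemma 6, (2) gives

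$$\bar\rho\le\kappa\log n+C+\sum_{i=0}^2\Big(2[\log(4J_i)-\iota_i]_++\frac{|\iota_i-\mu_i|}{\sigma_i}\Big).$$

Each of the six terms $T$ in the sum satisfies $\mathbb E2^{T/2}\le C$. For the first kind, use $\mathbb E[J_i2^{-\iota_i}]=1+\mathbb E2^{-\iota_i}\le2$. The second kind vanishes if $\chi_i=0$, and is controlled by Hoeffding's inequality otherwise.

Hölder's inequality now gives $\mathbb E2^{(\bar\rho-\kappa\log n)/12}\le C$, which implies (7). Jensen's inequality gives $\mathbb E\bar\rho\le\kappa\log n+C$ under the reference law. The other three functions then give the upper bound in Corollary 2.

### B. The exceptional case

Fix a solution. Additivity gives $\iota(z;u)=s_1(x,u)+s_2(y,u)$, where

$$s_1(x,u)=\jmath_1(x)+a\log P(x|u),\qquad s_2(y,u)=\jmath_2(y)+b\log P(y|u).$$

We send the rounded values of $s_1,s_2$ on the common link. This costs $\log n$ bits, but it saves $\frac12\log n$ bits on each private link. It also tells the decoders the size of the index.

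For sequences, let $r(z,u)=(\lfloor s_1\rfloor,\lfloor s_2\rfloor)$. For each $r\in\mathbb Z^2$, take an independent rate-one Poisson process $(T_{r,k})_k$ with i.i.d. marks $\bar U_{r,k}\sim P_U^n$. Given $z$, choose among the points with $r(z,\bar U_{r,k})=r$ the one minimizing $T_{r,k}2^{-\iota(z;\bar U_{r,k})}$. Call its label $(r,K)$ and its mark $U^n$, and write $\iota=\iota(Z^n;U^n)$.

After this rescaling, the eligible points with mark $u$ form independent Poisson processes of rates $P(u|z)$. Hence $U^n\sim P^n_{U|Z}(\cdot|z)$, and the minimum $T$ is an independent $\mathrm{Exp}(1)$ variable. Given these, $K-1$ is Poisson with mean at most $T2^\iota$. Therefore $\mathbb E[K2^{-\iota}]\le2$.

The common message first encodes $r_1,r_2$, using at most $\frac12\log n+|r_i-\mathbb Es_i|/\sqrt n+3$ bits each. It then encodes $K$ using $L_{r_1+r_2,1}$. Since $\iota-2<r_1+r_2\le\iota$, this takes at most $\iota+2[\log K-\iota]_++8$ bits. The first private message is the Shannon codeword for $P(x|u,r_1)=P(x|u)/P(r_1|u)$, and the second is analogous. By (2),

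$$\rho\le\Big(1-\frac{a+b}2\Big)\log n+C+2[\log K-\iota]_++\sum_{i=1}^2\Big(\frac{|r_i-\mathbb Es_i|}{\sqrt n}+\big[\log\big(\sqrt n\,P(r_i|U^n)\big)\big]_+\Big).$$

Some letter $u$ has $s_i(\cdot,u)$ nonconstant. Otherwise all $\pi_u$ would coincide by Lemma 3, contradicting $\kappa_0>0$. Let $N_i$ count such letters in $U^n$. By (11), $P(r_i|U^n)\le C(1+N_i)^{-1/2}$. Since $N_i$ is binomial, $\mathbb E[n/(1+N_i)]\le C$.

Hölder's inequality again gives $\mathbb E2^{(\rho-\kappa\log n)/12}\le C$. Fix a realization of the Poisson processes with this property. This proves (7) and the upper bound in Corollary 2. ∎

## VI. Converse via Product Approximation

We study the source conditioned on one common message. A *cell* consists of:

- a nonempty set $F\subseteq\mathcal Z^n$, with $Z^n\sim Q:=P^n(\cdot|F)$;
- a function $M_1$ of $X^n$ and a function $M_2$ of $Y^n$, with reconstructions $\hat X^n=\hat x(M_1)$ and $\hat Y^n=\hat y(M_2)$ of finite distortion;
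- positive distributions $q_1,q_2$ on the ranges of $M_1,M_2$.

Its *deficit* is

$$\Delta:=\mathbb E_Q\log\frac{Q(Z^n)}{\Gamma(Z^n)\,\big(q_1(M_1)w_1(X^n,\hat X^n)\big)^a\,\big(q_2(M_2)w_2(Y^n,\hat Y^n)\big)^b}.\tag{12}$$

Call a sequence *$\eta$-typical* if each entry of its type is within $\eta$ of $P$.

**Proposition 7.** *Every cell has $\Delta\ge0$. Suppose that some decoder is lossy, or that the problem is exceptional. Then there is a constant $\eta>0$ such that $\Delta\ge\kappa\log n-C$ whenever $F$ consists of $\eta$-typical sequences.*

We first deduce (6) in these cases. Replace the encoder by a deterministic one that minimizes $\rho$ at every source sequence. We may take $M_1$ to be a function of $(M_0,X^n)$, and $M_2$ a function of $(M_0,Y^n)$.

Fix $\theta\in\mathbb R$ and a common message $m_0$. Let $F$ be the set of $\eta$-typical sequences with $M_0=m_0$ and $\rho\le\theta$. If $F$ is nonempty, take $q_i(m)\propto2^{-|m|}$. By Kraft's inequality,

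$$\Delta\le\theta-|m_0|-\log P^n(F).$$

Hence $P^n(F)\le C2^{\theta-|m_0|}n^{-\kappa}$. Summing over $m_0$ gives $\mathbb P(\rho\le\theta,\ Z^n\text{ typical})\le C2^\theta n^{-\kappa}$.

The same argument with $\Delta\ge0$ gives $\mathbb P(\rho\le\theta)\le2^\theta$ for every problem, which proves (6) whenever $\kappa=0$. Atypical sequences have probability at most $C2^{-cn}$. Therefore

$$\mathbb P(\rho\le\kappa\log n-\gamma)\le C2^{-\gamma}+\min\{C2^{-cn},\,n^\kappa2^{-\gamma}\}\le C2^{-\gamma/2},$$

where the minimum is bounded by the geometric mean. The rest of this section proves Proposition 7.

### A. Choosing a scale

Reorder the coordinates by an independent uniform permutation $\tau$. All conditional laws and information quantities below are also conditioned on $\tau$. After averaging over $\tau$, they are invariant under permutations of the positions.

For $0\le k\le n$, define

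$$q_1^{(k)}(m)\propto q_1(m)\prod_{i\le k}w_1(X_i,\hat x_i(m)),\qquad f_k:=\sum_mq_1^{(k)}(m)\,w_1(\cdot,\hat x_{k+1}(m))\quad(k<n).$$

Then $f_k\in\mathcal C_1$ depends only on $(\tau,X^k)$. Define $q_2^{(k)}$ and $g_k$ from $(\tau,Y^k)$ in the same way.

Let $\Delta_k$ be (12) for the last $n-k$ coordinates, with $Q(\cdot|Z^k)$ in place of $Q$ and $q_i^{(k)}$ in place of $q_i$. Then $\Delta_0=\Delta$ and $\Delta_n\ge0$. Since $q_1^{(k)}(M_1)w_1(X_{k+1},\hat X_{k+1})=q_1^{(k+1)}(M_1)f_k(X_{k+1})$, we get

$$e_k:=\Delta_k-\Delta_{k+1}=\mathbb E\,D\big(Q_{Z_{k+1}|Z^k}\,\big\|\,\Gamma f_k^ag_k^b\big)\ge0.\tag{13}$$

In particular, $\Delta\ge0$.

Let $N$ minimize $\Delta_{n-r}-2\log(r+1)$ over $r\in\{0,\dots,n\}$, and put $n_0=n-N$. Comparing with $r=n$ gives

$$\Delta\ge\Delta_{n_0}+2\log\frac{n+1}{N+1}.$$

Since $\kappa<2$, we may assume that $N$ exceeds any given constant, and it suffices to prove $\Delta_{n_0}\ge\kappa\log N-C$. We may then also assume $\Delta_{n_0}\le2\log N$.

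Comparing with $r=\lceil\epsilon N/4\rceil$, where $\epsilon$ is from Lemma 5, gives

$$\sum_{0\le k<\lfloor(1-\epsilon/4)N\rfloor}e_{n_0+k}\le2\log(4/\epsilon).\tag{14}$$

Hence there is an integer $t\in[\epsilon N/8,\epsilon N/4]$ with $e_{n_0+t}\le C/N$.

### B. The product approximation

Let $V=(\tau,Z^{n_0+t})$, and let $B$ be the set of the remaining $N-t$ positions. For $i\in B$, let $\pi_i=Q_{Z_i|V}$ if this law lies in $\Theta$. Otherwise, replace it by a fixed member of $\mathcal E$. By (13) and Lemma 3,

$$\mathbb E\delta(\pi_i)\le C/N,\qquad\mathbb P(\pi_i\text{ is replaced})\le C/N.\tag{15}$$

Let $\pi=\bigotimes_{i\in B}\pi_i$. For a collection $O$ of the variables $X_i,Y_i$ with $i\in B$, write $\mathcal D(O):=\mathbb E\,D(Q_{O|V}\|\pi_O)$. Also write $\mathcal D(O|O'):=\mathcal D(O,O')-\mathcal D(O')\ge0$.

**Lemma 8.** *There is a fixed partition $B=S\cup T$ with $|S|\ge N/4$ and $\mathcal D(Y_S,X_T)\le C$.*

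*Proof.* **Step 1.** In this step, condition on $(\tau,Z^{n_0})$, and use only positions after $n_0$. For $|A|=k$ and $i\notin A$, let

$$\alpha_k=H(Y_i|X_i,Z_A),\qquad\beta_k=H(X_i|Y_i,Z_A),\qquad\zeta_k=I(Z_i;Y_A|X_A).$$

The sequences $\alpha_k,\beta_k$ are nonincreasing. Since $f_{n_0+k}$ does not depend on the $Y$'s, Lemma 4 and (13) give $\zeta_k\le Ce_{n_0+k}$.

Let $s=\lfloor(1-\epsilon/2)N\rfloor$, and take disjoint sets $A,A'$ of sizes $t,s$. The chain rule gives

$$\begin{aligned}
H(Y_A|X_A)&=H(Z_A)-H(X_A)\ge\sum_{k<t}(\alpha_k-\zeta_k),\\
H(Y_A|X_A,Z_{A'})&\le\sum_{k<t}\alpha_{s+k},\\
I(Y_A;Z_{A'}|X_A)&=H(Z_{A'}|X_A)-H(Z_{A'}|Z_A)\le\sum_{t\le k<t+s}\zeta_k.
\end{aligned}$$

The third left side is the difference of the first two. Hence $t(\alpha_t-\alpha_s)\le\sum_{k<t+s}\zeta_k\le C$ by (14). By symmetry, $t(\beta_t-\beta_s)\le C$.

**Step 2.** Let $i\in B$ and $A\subseteq B\setminus\{i\}$ with $|A|\le s-t$. When $\pi_i$ is not replaced, apply Lemma 5 to $\pi'=Q_{Z_i|Z_A,V}$. When it is replaced, use $D(\pi'\|\pi_i)\le\log(1/p)$. With (15), this gives

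$$\mathcal D(Z_i|Z_A)\le\frac{(\alpha_t-\alpha_s)+(\beta_t-\beta_s)}{2\epsilon}+\frac CN\le\frac CN.$$

Thus $\mathcal D(Z_A)\le C$ whenever $|A|\le s-t$.

Now let $A$ contain each position of $B$ independently with probability $1-\epsilon$. Since $s-t\ge(1-3\epsilon/4)N-1$, the event $|A|>s-t$ has exponentially small probability. Also $\mathcal D(Z_A)\le CN$ always. Hence $\mathbb E_A\mathcal D(Z_A)\le C$.

**Step 3.** Compare two ways of observing a position. The first reveals $X_i$ or $Y_i$, with probability $1/2$ each. The second reveals $Z_i$ with probability $1-\epsilon$, and nothing otherwise. For any observation $O$ of the other positions, Lemma 5 gives

$$\tfrac12\mathcal D(X_i|O)+\tfrac12\mathcal D(Y_i|O)\le(1-\epsilon)\mathcal D(Z_i|O).$$

Change the first kind of observation to the second, one position at a time, as in [16], [17]. For a uniformly random $S\subseteq B$, we obtain $\mathbb E_S\mathcal D(Y_S,X_{B\setminus S})\le\mathbb E_A\mathcal D(Z_A)\le C$. Since $|S|\ge N/4$ with probability at least $1/2$, a suitable $S$ exists. ∎

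### C. Separating the links

From now on, everything is conditioned on $V$, and $X,Y,Z$ denote $X_B,Y_B,Z_B$. Write $q_i'=q_i^{(n_0+t)}$, and define

$$W_1(x|m):=\prod_{i\in B}\frac{\pi_{i,X}(x_i)\,w_1(x_i,\hat x_i(m))}{f_{\pi_i}(x_i)},\qquad E_1:=\mathbb E\,D(Q_{M_1,X|V}\,\|\,q_1'W_1).$$

Define $W_2,E_2$ similarly. By (8), each factor of $W_i$ has mass at most $1$, so $E_i\ge0$. Let $\bar W_i\ge W_i$ be the normalized product measure.

Since $M_1$ is a function of $(X,V)$, and $M_2$ of $(Y,V)$, substitution gives

$$\Delta_{n_0+t}=\mathcal D(Z)+a(E_1-\mathcal D(X))+b(E_2-\mathcal D(Y))+\sum_{i\in B}\mathbb E\log\frac{\pi_i}{\Gamma f_{\pi_i}^ag_{\pi_i}^b}(Z_i).$$

The $i$-th summand equals $\mathbb E\delta(\pi_i)\ge0$, since the logarithm vanishes identically when $\pi_i$ is replaced. Put $\Xi:=\mathcal D(Z)-\mathcal D(X)-\mathcal D(Y)$. Rearranging,

$$\Delta_{n_0}\ge(1-a)\mathcal D(X|Y)+a(E_1+\Xi)+(1-b)\mathcal D(Y)+bE_2.\tag{16}$$

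The chain rule also gives

$$\mathcal D(Y|X)=\mathcal D(Y_S|X)+I(X_S;Y_T|Y_S,X_T)+\mathcal D(Y_T|Y_S,X_T).$$

The last term is $\mathcal D(Y,X_T)-\mathcal D(Y_S,X_T)\ge\mathcal D(Y)-C$, by Lemma 8. Hence

$$\Xi\ge\mathcal D(Y_S|X)+I(X_S;Y_T|Y_S,X_T)-C\ge-C.\tag{17}$$

Since $\Delta_{n_0}\le2\log N$, (16) and (17) imply

$$\mathcal D(Z),\ E_1,\ E_2\le C\log N.\tag{18}$$

Let $G_0:=\mathcal D(X_S|Y_S,Z_T)\le\mathcal D(X|Y)$. If some decoder is lossy, assume without loss of generality that decoder 1 is. In that case, let $\tilde W(\cdot|y_S,m)$ be the conditional law of $X_S$ given $Y_S=y_S$ under $\bar W_1(\cdot|m)\pi_{Y|X}$. It is a product measure. Let

$$G_1:=\mathbb E\,D\big(Q_{X_S|Y_S,Z_T,M_1,V}\,\big\|\,\tilde W(\cdot|Y_S,M_1)\big).$$

We have

$$\begin{aligned}
G_1&=I(X_S;Y_T|Y_S,X_T,M_1)+\mathbb E\,D(Q_{X_S|Y_S,X_T,M_1,V}\|\tilde W)\\
&\overset{(a)}\le I(X_S;Y_T|Y_S,X_T)+\mathbb E\,D\big(Q_{Z_S|X_T,M_1,V}\,\|\,(\bar W_1\pi_{Y|X})_S\big)\\
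&\overset{(b)}\le I(X_S;Y_T|Y_S,X_T)+E_1+\mathcal D(Y_S|X)\\
&\overset{(c)}\le E_1+\Xi+C,
\end{aligned}$$

where (a) and (b) use the chain rule and the fact that $M_1$ is a function of $(X,V)$, and (c) is by (17). Therefore

$$\Delta_{n_0}\ge\big[(1-a)G_0+aG_1\big]+\big[(1-b)\mathcal D(Y)+bE_2\big]-C.\tag{19}$$

### D. From anti-concentration to divergence

The following lemma bounds both brackets in (19).

**Lemma 9.** *Let $\mu,\nu$ and $W_m$ be distributions on a finite set. Let $m(x)$ be a function on that set, and let $q$ be a distribution on its values. On the support of $\mu$, suppose that*

$$u(x):=\log\frac{\mu(x)}{\nu(x)},\qquad v(x):=\log\frac{\mu(x)}{q(m(x))W_{m(x)}(x)}$$

*are finite. Suppose that for all unit intervals $I,J$ and all $m$,*

$$\nu\{u\in I\}\le\varepsilon,\qquad W_m\{m(x)=m,\ u\in I,\ v\in J\}\le\varepsilon_m,$$

*where both events are subsets of the support of $\mu$. Then, for $0<a<1$,*

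$$\mathbb E_\mu[(1-a)u+av]\ge-(1-a)\log\varepsilon-a\,\mathbb E_\mu\log\varepsilon_{m(x)}-C_a.$$

*Proof.* Let $\tilde u=u+\log\varepsilon$ and $\tilde v=v+\log\varepsilon_{m(x)}$. Consider the event $\{\lfloor\tilde u\rfloor=k,\ \lfloor\tilde v\rfloor=l\}$. Changing measure to $\nu$ bounds its $\mu$-probability by $2^{k+1}$. Changing measure to $q(m)W_m$ and summing over $m$ bounds it by $2^{l+1}$. Hence

$$\mathbb E_\mu[(1-a)\tilde u+a\tilde v]\ge-\sum_{k,l\in\mathbb Z}2^{1+\min\{k,l\}}\,[-(1-a)k-al]_+.$$

A nonzero term has $\min\{k,l\}=-r<0$. For each $r$ there are $O_a(r)$ such terms, each at most $r2^{1-r}$. The sum converges. ∎

Given $V$, $Y_S$ and the messages, consider the sums

$$\sigma_0(x)=\sum_{i\in S}\log\frac{\pi_i(x_i,Y_i)}{P(x_i,Y_i)},\quad\sigma_1(x)=\sum_{i\in S}\log\frac{w_1(x_i,\hat X_i)}{f_{\pi_i}(x_i)},\quad\sigma_2(y)=\sum_{i\in B}\log\frac{w_2(y_i,\hat Y_i)}{g_{\pi_i}(y_i)}.$$

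We define three random variables in $(0,1]$. Each is the supremum of the probability of an interval or square of side $2$:

- $\varepsilon_0$ for $\sigma_0$ under $\pi_{X_S|Y_S}(\cdot|Y_S)$;
- $\varepsilon_1$ for $(\sigma_0,\sigma_1)$ under $\tilde W(\cdot|Y_S,M_1)$, if decoder 1 is lossy;
- $\varepsilon_2$ for $\sigma_2$ under $\bar W_2(\cdot|M_2)$, if decoder 2 is lossy. Otherwise $\varepsilon_2=1$.

Condition on $(V,Y_S,Z_T)$. Since $Q=P^n(\cdot|F)$, the law $\mu$ of $X_S$ is proportional to $\prod_{i\in S}P(x_i,Y_i)$ on its support. Apply Lemma 9 with $\nu=\pi_{X_S|Y_S}$, with $W_m=\tilde W(\cdot|Y_S,m)$, and with $q$ the conditional law of $M_1$. Then $u+\sigma_0$ is constant, and $u-v-\sigma_1$ is constant for each $m$. We obtain

$$(1-a)G_0+aG_1\ge-\mathbb E[(1-a)\log\varepsilon_0+a\log\varepsilon_1]-C.\tag{20}$$

Using a constant $m$ and $W_m=\nu$ instead gives, for either kind of decoder,

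$$G_0\ge-\mathbb E\log\varepsilon_0-C.\tag{21}$$

Next condition only on $V$. Apply Lemma 9 with weight $b$, and with $\mu=Q_{Y|V}$, $\nu=\pi_Y$, $q=q_2'$ and $W_m=\bar W_2(\cdot|m)$. We may take $\varepsilon=1$, and $u-v-\sigma_2$ is constant for each $m$. Hence

$$(1-b)\mathcal D(Y)+bE_2\ge-b\,\mathbb E\log\varepsilon_2-C.\tag{22}$$

This is trivially true if decoder 2 is lossless.

### E. The anti-concentration bounds

**Lemma 10.** *Let $\eta$ be a sufficiently small constant. With probability at least $1-C(\log N)/N$, there is $\chi\in\{0,1\}^3$, entrywise at least the pattern of some solution, such that*

$$\varepsilon_0\le CN^{-\chi_0/2},\qquad\varepsilon_1\le CN^{-(\chi_0+\chi_1)/2},\qquad\varepsilon_2\le CN^{-\chi_2/2}.$$

*The middle bound is omitted if decoder 1 is lossless.*

*Proof.* Let $\hat\omega$ be the empirical distribution of $(\pi_i,Z_i,\hat X_i,\hat Y_i)_{i\in S}$. It is a measure on the compact space $\Theta\times\mathcal Z\times\hat{\mathcal X}\times\hat{\mathcal Y}$, whose points we write as $(\vartheta,z,\hat x,\hat y)$. We use the weak topology. Let $\mathcal O$ be the set of probability measures $\omega$ on this space such that:

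(i) $\vartheta\in\mathcal E$ almost surely;

(ii) $z\sim P$;

(iii) $\omega(z|\vartheta)=\vartheta(z)$;

(iv) $\omega(z|\vartheta,\hat x)=\nu_{\vartheta,\hat x}(z):=\vartheta(z)w_1(x,\hat x)/f_\vartheta(x)$, and similarly for $\hat y$.

These conditions say that $\int h\,d\omega=0$ for a family of continuous test functions $h$. The functions are, respectively,

$$\delta(\vartheta),\quad\mathbf 1\{z=z_0\}-P(z_0),\quad\varphi(\vartheta)\big(\mathbf 1\{z=z_0\}-\vartheta(z_0)\big),\quad\varphi(\vartheta,\hat x)\big(\mathbf 1\{z=z_0\}-\nu_{\vartheta,\hat x}(z_0)\big),$$

and the analogue of the last for $\hat y$, where $\varphi$ is continuous and $|\varphi|\le1$. In particular, $\mathcal O$ is compact.

**Step 1: the bounds hold near $\mathcal O$.** For $\omega\in\mathcal O$, define its pattern $\chi$ as in Section II, with $U=\vartheta$. By (i), (iii) and (iv), almost every $\vartheta$ satisfies the conditions in part 3 of Lemma 3. The mean of $\vartheta$ is $P$, so $P$ is a finite convex combination of points from any set of full measure. Hence some solution has pattern at most $\chi$.

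Let $\mathcal N(y)=\{x:(x,y)\in\mathcal Z\}$. Let $\Sigma(\omega)$ be the $\omega$-average of the covariance matrix of

$$\Big(\log\frac{\vartheta(x',y)}{P(x',y)},\ \log\frac{w_1(x',\hat x)}{f_\vartheta(x')}\Big),\qquad x'\text{ uniform on }\mathcal N(y).$$

If decoder 1 is lossless, keep only the first coordinate. If decoder 2 is lossy, let $v(\omega)$ be the $\omega$-average of the variance of $\log(w_2(y',\hat y)/g_\vartheta(y'))$, with $y'$ uniform on $\mathcal Y$. Both $\Sigma$ and $v$ are continuous in $\omega$. For $\omega\in\mathcal O$, they have the following properties.

- *If $\chi_0=1$, the first diagonal entry of $\Sigma$ is positive.* Otherwise $\vartheta/P$ depends only on $y$, for almost every $\vartheta$. For two such points, part 2 of Lemma 3 shows that $f_\vartheta/f_{\vartheta'}$ is constant on each $\mathcal N(y)$. By connectedness it is constant, so $\vartheta=\vartheta'$.

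- *If $\chi_1=1$, then $\xi^{\mathsf T}\Sigma\xi>0$ whenever $\xi_2\ne0$.* Suppose not. Every $y$ has positive probability given $(\vartheta,\hat x)$. So for two letters $\hat x,\hat x'$ that are possible given $\vartheta$, subtraction shows that $w_1(\cdot,\hat x)/w_1(\cdot,\hat x')$ is constant on each $\mathcal N(y)$, hence constant. By (iv), $\hat x$ is then independent of $z$ given $\vartheta$.

- *If $\chi_2=1$, then $v>0$.* Otherwise $w_2(\cdot,\hat y)/g_\vartheta$ is constant, and (iv) makes $\hat y$ independent of $z$ given $\vartheta$.

The product measures defining the $\varepsilon$'s have factors bounded below on $\mathcal N(Y_i)$ or on $\mathcal Y$. Their covariances therefore dominate a constant multiple of the uniform ones. By (11) and $|S|\ge N/4$, the claimed bounds hold whenever $\hat\omega$ lies in a small open neighborhood of $\omega$. Finitely many such neighborhoods cover $\mathcal O$, so the constants are uniform on their union $\mathcal U$.

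**Step 2: $\hat\omega$ is near $\mathcal O$.** The complement of $\mathcal U$ is compact. Hence there are $\eta>0$ and finitely many test functions $h$ such that $\hat\omega\in\mathcal U$ whenever $|\int h\,d\hat\omega|\le2\eta$ for all of them. These choices do not depend on the cell. It remains to bound the probability that one such inequality fails.

For (i), use (15) and Markov's inequality. For (ii), $Z_S$ is a uniform sample without replacement from an $\eta$-typical sequence, so Chebyshev's inequality applies. Both probabilities are at most $C/N$.

For (iii), given $V$, the failure event has probability at most $2^{-cN}$ under $\pi$, by Hoeffding's inequality.

For (iv), use the measure $q_1'W_1\pi_{Y|X}$ on $(M_1,Z)$. Given $m$, its factors are $\nu_{\pi_i,\hat x_i(m)}$, with masses $\lambda_i\le1$. If $\sum_{i\in S}(1-\lambda_i)>\eta|S|$, their product has total mass at most $2^{-cN}$. Otherwise, the mean of $\int h\,d\hat\omega$ under the normalized product is at most $\eta$ in absolute value, and Hoeffding's inequality applies. In both cases, the failure event has measure at most $2^{-cN}$. The argument for $\hat y$ is the same.

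The expected divergences of $Q$ from these reference measures are $\mathcal D(Z)$, $E_1+\mathcal D(Y|X)$ and $E_2+\mathcal D(X|Y)$. All are at most $C\log N$ by (18). For any measure $\nu$ of mass at most $1$ and any event $A$, we have $Q(A)\log(1/\nu(A))\le D(Q\|\nu)+1$. Each failure probability is therefore at most $C(\log N)/N$. ∎

### F. Proof of Proposition 7

Suppose decoder 1 is lossy. By (19), (20) and (22),

$$\Delta_{n_0}\ge-\mathbb E\big[(1-a)\log\varepsilon_0+a\log\varepsilon_1+b\log\varepsilon_2\big]-C.$$

All three logarithms are nonpositive. On the event in Lemma 10, the negative of their weighted sum is at least

$$\frac{(1-a)\chi_0+a(\chi_0+\chi_1)+b\chi_2}{2}\log N-C\ge\kappa_0\log N-C.$$

The complementary event costs $O((\log N)^2/N)$. Hence $\Delta_{n_0}\ge\kappa\log N-C$.

Now suppose the problem is exceptional. Then $a+b>1$, and every solution has $\chi_0=1$. By (21) and Lemma 10, $\mathcal D(X|Y)\ge\frac12\log N-C$. Their proofs also apply with $X$ and $Y$ exchanged, so $\mathcal D(Y|X)\ge\frac12\log N-C$. Dropping $E_1,E_2$ in (16) and rearranging,

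$$\Delta_{n_0}\ge(1-a)\mathcal D(X|Y)+(1-b)\mathcal D(Y|X)+(a+b-1)\Xi.$$

By (17), this is at least $(1-(a+b)/2)\log N-C$. ∎

## VII. Converse for Non-Additive Lossless Problems

It remains to prove (6) when both decoders are lossless, $\kappa_0=1/2$, and $\jmath$ is not additive. Here $a+b>1$. For real $t$, let

$$\Phi(t):=\max\Big|\sum_{(x,y)\in\mathcal Z}\Gamma(x,y)e^{\mathrm it\jmath(x,y)}F(x)G(y)\Big|,$$

where the maximum is over complex functions with $\|F\|_{1/a}=\|G\|_{1/b}=1$, using counting measure.

**Lemma 11.** *There is $t_0>0$ such that $\Phi(t)\le1-ct^2$ for $|t|\le t_0$.*

*Proof.* The moduli of the terms sum to $\Lambda(|F|^{1/a},|G|^{1/b})\le1$. If this is less than $2^{-p}$, the claim holds for small $t$. Otherwise every term has modulus at least $c$, by Lemma 3. Rotate $F$ so that the sum is real and nonnegative.

Since $\jmath$ is not additive, the support graph has a cycle along which the alternating sum of $\jmath$ is some $h\ne0$. The phases of $F$ and $G$ cancel along this cycle. So the alternating sum of the arguments of its terms is $th$ modulo $2\pi$. For small $t$, one of these arguments has absolute value at least $c|t|$. Taking real parts proves the claim. ∎

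The number $\Phi(t)$ is an operator norm from $\ell^{1/a}$ to $\ell^{1/(1-b)}$, and $1/a\le1/(1-b)$. For operators from $\ell^r$ to $\ell^s$ with $1\le r\le s$, the norm of a tensor product is at most the product of the norms [19, Lemma 2]. Hence the $n$-letter version of $\Phi(t)$ is at most $e^{-cnt^2}$ for $|t|\le t_0$.

Take a code whose encoder minimizes $\rho$, and fix a common message $m_0$. Let $f(x)=2^{-l}$, where $l$ is the length of the shortest private message decoded to the sequence $x$, with $f(x)=0$ if there is none. Define $g$ similarly. By Kraft's inequality, $\sum f\le1$ and $\sum g\le1$. Put

$$\rho_{m_0}(z)=|m_0|-a\log f(x)-b\log g(y)-\jmath(z),\qquad\nu_{m_0}(z)=\Gamma(z)f(x)^ag(y)^b.$$

Under $\nu_{m_0}$, the Fourier transform of $\rho_{m_0}$ has modulus at most $e^{-cnt^2}$ for $|t|\le t_0$. Indeed, the phases coming from $\log f$ and $\log g$ can be absorbed into $F$ and $G$. By (10), $\nu_{m_0}\{\rho_{m_0}\in I\}\le C/\sqrt n$ for every unit interval $I$.

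Wherever $\rho_{m_0}$ is finite, $P^n(z)=2^{\rho_{m_0}(z)-|m_0|}\nu_{m_0}(z)$. Therefore

$$\mathbb P(\rho\le\theta)\le\sum_{m_0}2^{-|m_0|}\sum_{k\ge0}2^{\theta-k}\,\nu_{m_0}\{\theta-k-1<\rho_{m_0}\le\theta-k\}\le\frac{C2^\theta}{\sqrt n}.$$

Taking $\theta=\frac12\log n-\gamma$ gives (6), and completes the proof of Theorem 1. ∎

The converse uses the connectedness of the support graph and the finiteness of the alphabets. Theorem 1 does not cover sources with a common part, continuous alphabets, other distortion measures that take the value $\infty$, or codes without the prefix-free condition. The constant term also remains undetermined.
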